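\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\re}{\operatorname{Re}}

\title{\bf When are the Toeplitz LMI inner approximations of the set of
stable polynomials nested?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ait Rami and Henrion approximate the set of Schur stable polynomials of
degree $n$ from inside by a sequence of Toeplitz linear matrix
inequalities (LMI) of size $m>n$. We determine when one of these sets
contains another. For large $m/n$, level $m$ is contained in level $m+t$
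if $mt\geq(\pi^2+\eps)n^2$, and it is not if $mt\leq(\pi^2-\eps)n^2$,
whatever the central polynomial. In particular the sequence is eventually
nested, but only from a level asymptotic to $\pi^2n^2$, and it loses
stable polynomials at every step up to $\pi^2n^2-O(n)$. The proof gives
a sharp inequality of Bernstein type: adding a row and a column to an
$m$-by-$m$ Hermitian Toeplitz matrix whose symbol $g$ has degree $n$
lowers its minimum eigenvalue by at most
$(\pi^2+o(1))(n/m)^3\|g\|_\infty$ as $n/m\to0$, uniformly in $n$ and $g$.
\end{abstract}

\section{Introduction}

Convex inner approximations of the set of stable polynomials turn
fixed-order controller design into semidefinite programming. A standard
one is the set $\cP^c$ of monic polynomials $d$ such that $d/c$ is
strictly positive real, where $c$ is a stable central polynomial of
degree $n$ \cite{hsk}. Its LMI description uses lifting variables.
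Ait Rami and Henrion \cite{ah} removed them by introducing sets
$\cP^c_m\subset\cP^c$, each defined by one $m$-by-$m$ Toeplitz LMI, and
they proved that these sets converge to $\cP^c$. They did not compare the
levels with each other. Nested inner approximations of a different kind
are considered in \cite{hl}, but for the Toeplitz sets nothing in the
construction says that a design certified at level $m$ remains feasible
at level $m+1$. Nor does convergence imply that this is true for large
$m$.

Two effects compete when $m$ grows. The off-diagonal entries of the LMI
are multiplied by weights $m/(m-k)$ which decrease, and this helps. The
matrix also becomes larger, and this lowers its minimum eigenvalue. The
second effect is well understood for a fixed symbol with a single
minimum, see \cite{kms,widom,parter} and the monograph \cite{bg}.
Spectral bounds for symbols with several zeros are given in
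\cite{gebert}. An inclusion of sets, however, requires an estimate on the
{\it difference} of two eigenvalues which holds uniformly over all
symbols of degree $n$, including those with many minima, with flat
minima, or with minima about to merge. We know of no such estimate, and
of no earlier result on inclusions between the sets $\cP^c_m$.

In this paper we prove the estimate, with its best constant. We deduce
that the inclusion $\cP^c_m\subset\cP^c_{m+t}$ has a sharp threshold at
$mt=\pi^2n^2$. Thus consecutive levels are nested only from
$m\sim\pi^2n^2$ on. The threshold is quadratic in $n$ because a single
new row of the matrix can interact with $n$ minima of the symbol at
once. We also show that the levels $20n,40n,60n,\ldots$ are always
nested.

\section{Toeplitz matrices of increasing size}

We write $z=e^{i\theta}$ and regard polynomials in $z$ as functions of
$\theta$, with primes denoting derivatives in $\theta$. An integral
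without a differential is taken with respect to $d\theta/2\pi$, and
$\|x\|^2=\int|x|^2$. A {\it symbol} is a real-valued trigonometric
polynomial $g=\sum_{|k|\leq n}g_kz^k$, where $n\geq1$. Its Toeplitz
matrix $T_m(g)=(g_{j-k})_{0\leq j,k<m}$ represents the form
$\int g|x|^2$ on polynomials $x$ of degree less than $m$. In particular,
pointwise inequalities between symbols pass to their matrices. Define
\[
\rho=\frac nm,\qquad G=\sum_{|k|\leq n}e^{-|k|/n}g_kz^k,\qquad
h=Hg=\sum_{|k|\leq n}(2n-|k|)g_kz^k .
\]
Throughout this section $\rho$ is sufficiently small, and $o(1)$ refers
to $\rho\to0$. All estimates are uniform in $n$, $m$, $g$ and $\theta$,
and $C$ is a constant which may change from line to line.

We record two elementary facts. If $F$ is a trigonometric polynomial of
degree less than $n$, then
\begin{equation}\label{Hid}
H\bigl(|z-e^{i\vartheta}|^2F\bigr)(\vartheta)=2\int F,
\end{equation}
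because $|k+1|+|k-1|-2|k|$ equals $2$ for $k=0$ and vanishes for other
integers $k$. Next, let $\phi$ be real, continuous and supported in
$[0,1]$, with $\int\phi^2ds=1$, and let
$\gamma(s)=\int\phi(y)\phi(y+s)\,dy$. If $T_m(g)\succeq0$, then
\begin{equation}\label{test}
\sum_k\gamma(k/m)g_kz^k\geq0 .
\end{equation}
To see this, evaluate the form at the vector with entries
$\phi((j+y)/m)e^{-ij\theta}$ and integrate over $y\in[0,1]$. Neither
fact requires $\rho$ to be small.

\subsection{Instrumental results}

The first lemma says that $G$ measures the local size of $g$. For a
continuous function $w$ on $[-1,1]$, let $\|w\|_*$ be the larger of its
$C^2$ norms on $[-1,0]$ and $[0,1]$, and let
$w[g]=\sum_kw(k/n)g_kz^k$.

\begin{lemma}\label{size}
The operator $H$ maps nonnegative symbols to nonnegative symbols.
If $g\neq0$ and $T_m(g)\succeq0$, then $G>0$ and
\begin{enumerate}
\item[(i)] $G(\theta+s)\leq C(1+n|s|)^2G(\theta)$;
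\item[(ii)] $|w[g]|\leq C\|w\|_*G$;
\item[(iii)] $nG/C\leq h\leq CnG$ and $|h'|\leq Cnh$;
\item[(iv)] $g+\frac{\sigma^2}{2m^2}g''\geq-C_\sigma\rho^4G$ for each
$\sigma>\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{align*}
G(\theta)&=\int_{\mathbb R}g(\theta-s/n)\frac{ds}{\pi(1+s^2)},\\
\frac{h(\theta)}n&=\int_{\mathbb R}g(\theta-s/n)
\Bigl(1-\frac{\sin s}{s}\cos2s\Bigr)\frac{ds}{\pi s^2}.
\end{align*}
The second kernel is the average over $N\in[1,3]$ of
$(1-\cos Ns)/(\pi s^2)$, whose Fourier transform is $(N-|\xi|)_+$. The
two kernels are positive and comparable. Moreover $w$ extends to a
continuous piecewise $C^2$ function supported in $[-2,2]$, with Fourier
transform $O(\|w\|_*/(1+s^2))$. This proves the first assertion, and it
proves $G>0$ and (i)--(iii) when $g\geq0$.

In general, fix a smooth $\phi$, and let $g^0\geq0$ be the left side of
(\ref{test}), with associated function $G^0$. Since
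$\|1/\gamma(\rho\,\cdot)-1\|_*=O(\rho^2)$, we have
$w[g]=w[g^0]+O(\rho^2\|w\|_*G^0)$. In particular $G=(1+O(\rho^2))G^0$,
and (i)--(iii) pass from $g^0$ to $g$.

For each $\sigma>\pi$ we can choose $\phi\in C_c^\infty(0,1)$ with
$\int\phi'^2ds=\sigma^2$. Then
$\gamma(s)=1-\sigma^2s^2/2+s^4\gamma_1(s)$ with $\gamma_1$ smooth, and
(iv) follows from (\ref{test}) and (ii).
\end{proof}

The constant $\pi^2$ in our upper bound comes from the following problem
of degree one. We solve it with Bohman's window \cite{bohman}
\[
\chi_*(s)=(1-s)\cos\pi s+\frac{\sin\pi s}{\pi},\qquad 0\leq s\leq1,
\]
which is the function $\gamma$ associated with
$\phi(s)=\sqrt2\sin\pi s$.

\begin{lemma}\label{window}
For each $\eps>0$ there are $\sigma>\pi$ and a real
$\chi\in C_c^\infty(-1,1)$, with $\chi(0)=1$ and $\chi'(0)=0$, such that
for all large $m$, uniformly in $L=1-\zeta z$ with $|\zeta|<1$, the
functions
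\[
u_L=\sum_{j\geq0}\chi(j/m)\zeta^jz^j,\qquad
R_L=\Bigl(|L|^2-\frac{\sigma^2}{m^2}\Bigr)u_L-\bar L
\]
satisfy $\|R_L\|^2\leq(2\pi^2+\eps)m^{-3}$.
\end{lemma}

\begin{proof}
By rotation and continuity we may take $\zeta=e^{-b/m}$ with $b>0$. Put
$D_0=0$ and $D_j=\chi(j/m)-\chi((j-1)/m)$ for $j\geq1$. Then
\[
R_L=\sum_{j=0}^m\Bigl(D_j-D_{j+1}+(1-\zeta^2)D_{j+1}
-\frac{\sigma^2}{m^2}\chi(j/m)\Bigr)\zeta^jz^j .
\]
As $D_{j+1}=O((j+1)/m^2)$, the $j$-th coefficient is
$O(m^{-2}(1+bj/m)e^{-bj/m})$. Hence $m^3\|R_L\|^2\leq C(1/b+1/m)$, which
is enough when $b$ exceeds some $b_0=b_0(\chi,\sigma)$. For $b\leq b_0$,
Riemann sums show that $m^3\|R_L\|^2$ tends uniformly to
\begin{align*}
J(b)&=\int_0^1(\chi''-2b\chi'+\sigma^2\chi)^2e^{-2bs}ds\\
&=\int_0^1(\chi''^2-2\sigma^2\chi'^2+\sigma^4\chi^2)e^{-2bs}ds .
\end{align*}
The second form holds because $e^{-2bs}\chi'^2$ and $e^{-2bs}\chi\chi'$
vanish at $0$ and $1$. It is continuous in
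$(\chi,\sigma)\in H^2(0,1)\times{\mathbb R}$, uniformly in $b\geq0$.
Since $\chi_*(0)=1$ and $\chi_*'(0)=\chi_*(1)=\chi_*'(1)=0$, the function
$\chi_*$ is a limit in $H^2(0,1)$ of admissible windows. It is therefore
enough to prove $J(b)\leq2\pi^2$ for $\chi=\chi_*$ and $\sigma=\pi$.

Put $y=\pi(1-s)$, $k(y)=(2-y^2)\sin y-2y\cos y$ and $N(s)=k(y)\sin y$.
Differentiation gives $k'(y)=-y^2\cos y$ and
\[
\chi_*''^2-2\pi^2\chi_*'^2+\pi^4\chi_*^2
=2\pi^2(\sin^2y+y^2\cos2y)=-N''(s).
\]
Also $N(0)=N(1)=N'(1)=0$ and $N'(0)=2\pi^2$. Therefore
\[
J(b)=2\pi^2-4b^2\int_0^1N(s)e^{-2bs}ds .
\]
From $k(0)=0$, $k(\pi)=2\pi$ and the sign of $k'$, we see that $N$ is
positive on an interval $(0,s_0)$ and negative on $(s_0,1)$. The last
integral is thus at least
$e^{-2bs_0}\int_0^1N\,ds=e^{-2bs_0}(\frac74-\frac{\pi^2}6)>0$.
\end{proof}

Until the end of the proof of Theorem \ref{upper} we fix $\eps$,
$\sigma$ and $\chi$ as in Lemma \ref{window}, and constants may depend on
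them. Let $g\neq0$ satisfy $T_m(g)\succeq0$. The symbol $g$ may change
sign, so we factor a nearby positive symbol. Define
\[
\tilde g=g+\rho^{7/2}G,\qquad f=\tilde g+\frac{\sigma^2}{2m^2}g'' .
\]
Lemma \ref{size}(iv), applied with one parameter on each side of
$\sigma$, gives $f\geq\frac12\rho^{7/2}G+|g''|/(Cm^2)$. Part (ii) gives
$f''=g''+O(m^2\rho^4G)$. Hence
\begin{equation}\label{f}
\tfrac12\rho^{7/2}G\leq f\leq CG,\quad |f''|\leq Cm^2f,\quad
\tilde g=f-\frac{\sigma^2}{2m^2}f''+O(\rho^4G).
\end{equation}
By the Fej\'er--Riesz theorem,
\[
f=|q|^2,\qquad q=q_0\prod_{a=1}^nL_a,\qquad
L_a=1-\bar\alpha_az,\qquad|\alpha_a|<1,
\]
where the $\alpha_a$ may vanish or be repeated. Put
\[
Q_a=q/L_a,\qquad \delta_a=|L_a|=|z-\alpha_a|,\qquad
\delta=\min_a\delta_a,
\]
and let $E=\rho^2\sqrt G$ and $\Lambda=\log(1/\rho)$. Note that
$E\leq C\rho^{1/4}|q|$.

The next two lemmas show that, up to an error $E$, only the nearest
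$\alpha_a$ matters. This reduction is in the spirit of the local
analysis of nonnegative functions by Fefferman and Phong \cite{fp}.

\begin{lemma}\label{factor}
\begin{enumerate}
\item[(i)] For $0\leq j\leq2$ we have $|q^{(j)}|\leq Cn^j\sqrt G$ and
$|Q_a^{(j)}|\leq Cn^{j+1}\sqrt G$. At each $\theta$, at most $C\Lambda$
indices satisfy $\delta_a\leq2/n$.
\item[(ii)] At a point where $\delta=\delta_a$,
\[
q'^2=-Q_a^2+O(m^2E|q|),\qquad
\tilde g=|q|^2-\frac{\sigma^2}{m^2}|Q_a|^2+O(E|q|).
\]
\item[(iii)] Everywhere, $\delta\geq1/(Cm)$, $|q'|\leq Cm|q|$ and
$|q(\theta)|\leq C(1+m|s|)^3|q(\theta+s)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varrho=e^{-1/n}$. For $|\zeta|\leq1$,
\[
|1-\varrho\zeta|^2\geq\varrho|1-\zeta|^2+(1-\varrho)^2
\geq\varrho\,(|1-\zeta|^2+n^{-2}).
\]
By subharmonicity, the value of $|q|^2$ at the interior point
$\varrho z$ is at most $\sum_k\varrho^{|k|}f_kz^k$, which is $O(G)$ by
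Lemma \ref{size}(ii). Thus
\begin{equation}\label{key}
|q|^2\prod_{a=1}^n\Bigl(1+\frac1{n^2\delta_a^2}\Bigr)\leq CG .
\end{equation}
This gives (i) for $j=0$ and, with (\ref{f}), the bound on the number of
indices. Every polynomial $P$ of degree at most $n$ satisfies
$P^{(j)}(\theta)=n^j\int P(\theta-s/n)\psi_j(s)\,ds$ for a fixed Schwartz
function $\psi_j$. The cases $j=1,2$ therefore follow from Lemma
\ref{size}(i). In particular $q''$, $Q_a$ and $Q_a'$ are all $O(m^2E)$.

Suppose that $\delta=\delta_a$, and let $S=\sum_{b\neq a}\delta_b^{-2}$.
Since $\sum_{b\neq a}\delta_b^{-4}\leq\delta_a^{-2}S$, we have
$S^2\leq2\sum_{b<b'}\delta_b^{-2}\delta_{b'}^{-2}$, the last sum running
over all pairs. So (\ref{key}) gives $|q|S\leq Cn^2\sqrt G=Cm^2E$.
Differentiating $\log q$ twice, we obtain
\[
qq''-q'^2=q^2\sum_b\frac{1-L_b}{L_b^2}=Q_a^2-qQ_a+O(|q|^2S),
\]
which proves the first formula of (ii). It follows that
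\[
f''=2|q'|^2+2\re(q''\bar q)=2|Q_a|^2+O(m^2E|q|).
\]
With (\ref{f}) and $E\leq C|q|$, this gives the second formula of (ii)
and $|Q_a|+|q'|\leq Cm|q|$, whence $\delta\geq1/(Cm)$. The last bound
in (iii) follows from Taylor's formula at $\theta+s$, the bounds on $q'$
and $q''$, and Lemma \ref{size}(i).
\end{proof}

Let $u$ be obtained by multiplying the $j$-th Taylor coefficient of $1/q$
by $\chi(j/m)$. It is a polynomial of degree less than $m$ with nonzero
constant term. Define the residual
\[
r=\tilde gu-\bar q,
\]
and write $u_a$, $R_a$ for the functions of Lemma \ref{window} associated
with $L_a$.

\begin{lemma}\label{point}
At a point where $\delta=\delta_a$,
\[
r=\bar Q_aR_a+O(E),\qquad |R_a|\leq\frac C{m^2\delta},\qquad
|qu-1|+|ru|\leq C\rho^{1/4}+\frac C{m^2\delta^2}.
\]
\end{lemma}

\begin{proof}
Write $L=L_a$ and $Q=Q_a$. A subscript $y$ means evaluation at
$\theta-y/m$, and $O^*(X)$ denotes a quantity bounded by
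$C(1+|y|)^CX$. Let $K$ be the Schwartz function with
$\int K(y)e^{-iy\xi}dy=\chi(\xi)$. Then $\int K\,dy=1$,
$\int yK\,dy=0$, and
\[
u=\int_{\mathbb R}\frac{K(y)}{q_y}\,dy,\qquad
u_a=\int_{\mathbb R}\frac{K(y)}{L_y}\,dy .
\]
By Lemma \ref{factor}(iii), $1/q_y=O^*(1/|q|)$ and
$1/L_y=O^*(1/\delta)$. Hence $|u|\leq C/|q|$ and $|u_a|\leq C/\delta$.
Taylor's formula gives $Q_y-Q=O^*(mE)$ and
\[
\Delta:=q_y-q=-\frac ymq'+O^*(E),\qquad
\Gamma:=L_y-L=\frac{iy}m(1-L)+O^*(m^{-2}).
\]
Using Lemma \ref{factor}(ii) and the bounds $|q'|+|Q|\leq Cm|q|$,
$|Q|\leq Cm^2E$ and $E\leq C|q|$, we find that $\Delta^2$ and
$QQ_y\Gamma^2$ are both equal to $-y^2Q^2/m^2+O^*(E|q|)$. Now integrate
the identity
\[
q^2\Bigl(\frac1{q_y}-\frac1{QL_y}\Bigr)
=Q\Gamma-\Delta+\frac{\Delta^2-QQ_y\Gamma^2}{q_y}
\]
against $K$. The terms linear in $y$ disappear, and we get
\begin{equation}\label{uu}
u=u_a/Q+O(E/|q|^2).
\end{equation}
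By Lemma \ref{factor}(ii) again,
\[
\tilde gu=|Q|^2\Bigl(|L|^2-\frac{\sigma^2}{m^2}\Bigr)\frac{u_a}Q+O(E)
=\bar q+\bar QR_a+O(E).
\]
Likewise, integrating $L^2(1/L_y-1/L)=-\Gamma+\Gamma^2/L_y$ gives
$Lu_a-1=O(m^{-2}\delta^{-2})$. The remaining bounds follow from this,
from (\ref{uu}), and from
$R_a=\bar L(Lu_a-1)-\sigma^2m^{-2}u_a$.
\end{proof}

We now add up the contributions of the $n$ points $\alpha_a$.

\begin{lemma}\label{sieve}
If $1\leq t\leq n$ and $v$ is a polynomial of degree less than $t$, then
\begin{align}
\int(|qu-1|+|ru|)\,|v|^2&=o(1)\|v\|^2,\label{s1}\\
\int\frac{|rv|^2}h&\leq\Bigl(\pi^2+\frac\eps2+o(1)\Bigr)
\frac{n(n+t-1)}{m^3}\|v\|^2.\label{s2}
\end{align}
\end{lemma}

\begin{proof}
Assume that $\|v\|=1$. As in Gallagher's proof of the large sieve
\cite{gallagher}, cover the circle with bounded overlap by arcs $I$ of
length $1/n$. Since
$\max_I|v|^2\leq C\int_I(n|v|^2+|v'|^2/n)$, we have
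\begin{equation}\label{gal}
\sum_I\max_I|v|^2\leq Cn .
\end{equation}
By Lemma \ref{factor}(i), at most $C\Lambda$ of the $\alpha_a$ lie within
$1/n$ of a given arc $I$. For $0<\delta_0\leq1/n$ each of them
contributes $O(1/\delta_0)$ to the integral of $\delta^{-2}$ over
$I\cap\{\delta\geq\delta_0\}$, and the part of $I$ where $\delta>1/n$
contributes $O(n)$. Hence
\begin{equation}\label{tail}
\int_{\delta\geq\delta_0}\delta^{-2}|v|^2\leq Cn\Lambda/\delta_0 .
\end{equation}
Take $\delta_0=1/(Cm)$, so that the integral is over the whole circle.
By Lemma \ref{point}, the left side of (\ref{s1}) is then
$O(\rho^{1/4}+\rho\Lambda)$.

In (\ref{s2}) we may replace $r$ by $\bar Q_aR_a$ on the set where
$\delta=\delta_a$. This follows from the triangle inequality in $L^2$,
since $E^2/h\leq C\rho\,n^2/m^3$. From now on let
$\delta_0=\sqrt\rho/n$. Where $\delta=\delta_a$ we have
$|Q_aR_a|^2/h\leq Cnm^{-4}\delta^{-2}$. So by (\ref{tail}) the set
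$\{\delta\geq\delta_0\}$ contributes $O(\sqrt\rho\,\Lambda\,n^2/m^3)$,
which is negligible.

There remain the nonempty arcs $I_a=\{\delta_a\leq\delta_0\}$. For such
an arc let $\vartheta=\arg\alpha_a$. Then
$f\geq|\alpha_a|\,|z-e^{i\vartheta}|^2|Q_a|^2$, so (\ref{Hid}) and the
positivity of $H$ give $Hf(\vartheta)\geq2|\alpha_a|\,\|Q_a\|^2$. By
Lemma \ref{size}, $Hf=(1+O(\rho^2))h$ and $|h'|\leq Cnh$. Thus
$h\geq(2-o(1))\|Q_a\|^2$ on $I_a$. Let $\theta_a$ maximize $|Q_av|$ on
$I_a$. By Lemma \ref{window}, (\ref{s2}) will follow from
\begin{equation}\label{sum}
\sum_{I_a\neq\emptyset}\frac{|Q_a(\theta_a)v(\theta_a)|^2}{\|Q_a\|^2}
\leq(1+o(1))\,n(n+t-1).
\end{equation}

Let $V_a$ be the space of polynomials of degree less than $n$ divisible
by $\prod_{b<a}(z-\alpha_b)$. Let $e_a\in V_a$ be a unit vector
orthogonal to $V_{a+1}$. Then $e_1,\ldots,e_n$ is an orthonormal basis of
$V_1$, so $\sum_a|e_a|^2=n$ on the circle. The polynomial
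$Q_a^*=q_0\prod_{b\neq a}(z-\alpha_b)$ belongs to $V_a$ and has the same
modulus as $Q_a$ on the circle. All elements of $V_{a+1}$ vanish at
$z=\alpha_a$, so $|Q_a^*|/\|Q_a\|\leq|e_a|$ at that point. Unit vectors
of $V_1$ are $n^{3/2}$-Lipschitz on the closed disk. Consequently
\[
|Q_a(\theta_a)|/\|Q_a\|\leq|e_a(\theta_a)|+2\sqrt{n\rho}.
\]
The polynomial $e_av$ has at most $n+t-1$ coefficients, so
\[
\sum_{I_a\neq\emptyset}|e_a(\theta_a)v(\theta_a)|^2
\leq(n+t-1)\sum_{a=1}^n\|e_av\|^2=n(n+t-1).
\]
Finally each arc $I$ contains at most $C\Lambda$ of the $\theta_a$, and
(\ref{gal}) gives $n\rho\sum|v(\theta_a)|^2\leq C\rho\Lambda n^2$.
Minkowski's inequality yields (\ref{sum}).
\end{proof}

\subsection{A sharp estimate}

We can now bound the correction to the symbol which makes up for $t$ new
rows and columns.

\begin{theorem}\label{upper}
For each $\eps>0$ there is $\rho_0>0$ such that, if $n/m\leq\rho_0$ and
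$1\leq t\leq n$, every symbol $g$ with $T_m(g)\succeq0$ satisfies
\[
T_{m+t}(g+\eta Hg)\succeq0,\qquad
\eta=(\pi^2+\eps)\frac{n(n+t-1)}{m^3}.
\]
\end{theorem}

\begin{proof}
We may assume that $g\neq0$. Let $x$ have degree less than $m+t$. Since
$u$ has nonzero constant term, we can write $x=uv+z^ty$ with
$\deg v<t$ and $\deg y<m$. We have $\int\tilde g|y|^2\geq0$, and $v$ is
orthogonal to $z^tqy$. Using $\tilde gu=\bar q+r$, we obtain
\begin{align*}
\int\tilde g|x|^2
&=\int\tilde g|y|^2+2\re\int\tilde guv\bar x-\int\tilde g|uv|^2\\
&\geq\re\int(\bar q\bar u-r\bar u)|v|^2+2\re\int rv\bar x .
\end{align*}
Let $\eta_1$ be the coefficient of $\|v\|^2$ in (\ref{s2}). By Lemma
\ref{sieve} and the Cauchy--Schwarz inequality, the right side is at
least
\[
(1-o(1))\|v\|^2-2\|v\|\Bigl(\eta_1\int h|x|^2\Bigr)^{1/2}
\geq-(1+o(1))\,\eta_1\int h|x|^2 .
\]
To conclude, note that
$\tilde g-g=\rho^{7/2}G\leq C\sqrt\rho\,n^2m^{-3}h$.
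\end{proof}

For $t=1$ this is sharp, whether or not $n$ divides $m$. The extremal
symbols have $n$ minima close to the equally spaced points
$\vartheta_a=(2a-n-1)\pi/n$, $1\leq a\leq n$. Let
$J_a=\{\theta:|\theta-\vartheta_a|\leq2\pi/m\}$. These arcs are disjoint
for small $\rho$.

\begin{lemma}\label{nodes}
Let $\varphi_b\in J_b$ for $b\neq a$, and let
$\Pi=\prod_{b\neq a}(z-e^{i\varphi_b})$. Then
$|\Pi|=(1+O(\rho))\sqrt n\,\|\Pi\|$ on $J_a$.
\end{lemma}

\begin{proof}
We use the argument of Duffin and Eachus \cite{de}. Take any
$\varphi_a\in J_a$. For every $j\geq0$,
$\sum_b|\Pi^{(j)}(\vartheta_b)|^2=n\|\Pi^{(j)}\|^2$, and
$\|\Pi^{(j)}\|\leq n^j\|\Pi\|$. By Taylor expansion, the Euclidean
distance between the vectors $(\Pi(\varphi_b))_b$ and
$(\Pi(\vartheta_b))_b$ is at most $(e^{2\pi\rho}-1)\sqrt n\,\|\Pi\|$.
Their norms are $|\Pi(\varphi_a)|$ and $\sqrt n\,\|\Pi\|$.
\end{proof}

\begin{theorem}\label{lower}
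There is an absolute constant $C$ such that, whenever $\rho\leq1/C$,
some even symbol $g$ satisfies $T_m(g)\succeq0$ and
\[
T_{m+1}(g+\eta Hg)\not\succeq0\qquad\mbox{for all}\quad
0\leq\eta\leq(1-C\rho)\frac{\pi^2n^2}{m^3}.
\]
\end{theorem}

\begin{proof}
Put $M=m+n$ and $M'=m+2n$. Let $\theta_a$ be the multiple of $2\pi/M$
nearest to $\vartheta_a$, with ties rounded towards zero. Define
\[
g=\prod_{a=1}^n\ell_a,\qquad
\ell_a(\theta)=2\cos\frac\pi M-2\cos(\theta-\theta_a).
\]
This symbol is even, and it is nonnegative at the $M$ odd multiples of
$\pi/M$. Averaging over these points integrates $g|y|^2$ exactly when
$\deg y<m$. Hence $T_m(g)\succeq0$.

Let $F_a=g/\ell_a$ and $\kappa_a=F_a(\theta_a)$. The function $F_a$ is
positive on $J_a$, and $|F_a|$ is the modulus of a product of two
polynomials as in Lemma \ref{nodes}, with nodes $\theta_b+\pi/M$ and
$\theta_b-\pi/M$ respectively. That lemma and the Cauchy--Schwarz
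inequality give
\[
F_a=(1+O(\rho))\kappa_a\ \mbox{ on }J_a,\qquad
\int|F_a|\leq(1+C\rho)\frac{\kappa_a}n .
\]
Now $\ell_a$ differs from $|z-e^{i\theta_a}|^2$ by a constant of size
$O(m^{-2})$, and $|HF_a|\leq4n^2\int|F_a|$. By (\ref{Hid}) and Lemma
\ref{size}(iii),
\[
h\leq(1+C\rho)\,2\kappa_a/n\quad\mbox{on }J_a .
\]

Put $\theta_a^\pm=(M\theta_a+n\vartheta_a\pm\pi)/M'$. We have
$\theta_a^\pm=\theta_a+\epsilon_a\pm\pi/M'$ with
$|\epsilon_a|\leq\pi/M-\pi/M'$. So these points lie in $J_a$, they
satisfy $\ell_a(\theta_a^\pm)\leq0$, and
\[
\ell_a(\theta_a^+)+\ell_a(\theta_a^-)
=4\cos\frac\pi M-4\cos\epsilon_a\cos\frac\pi{M'}
=-(1+O(\rho))\frac{4\pi^2n}{m^3}.
\]
They give $2n$ distinct roots of $z^{M'}=(-1)^n$. Therefore
\[
x=\frac{z^{M'}-(-1)^n}
{\prod_a(z-e^{i\theta_a^+})(z-e^{i\theta_a^-})}
\]
is a polynomial of degree $m$. Let $w_a=|x(\theta_a^+)|^2>0$. Since
\[
|x(\theta_a^\pm)|=\frac{M'}{2\sin(\pi/M')}\prod_{b\neq a}
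|e^{i\theta_a^\pm}-e^{i\theta_b^+}|^{-1}
|e^{i\theta_a^\pm}-e^{i\theta_b^-}|^{-1},
\]
Lemma \ref{nodes} gives $|x(\theta_a^-)|^2=(1+O(\rho))w_a$. Averaging
over the $M'$ roots integrates $(g+\eta h)|x|^2$ exactly, and $x$
vanishes at all of them except the $e^{i\theta_a^\pm}$. Thus
\[
\int(g+\eta h)|x|^2\leq\frac4{nM'}\sum_aw_a\kappa_a
\Bigl((1+C\rho)\eta-(1-C\rho)\frac{\pi^2n^2}{m^3}\Bigr),
\]
and the theorem follows with a larger constant $C$.
\end{proof}

\begin{corollary}\label{eigen}
For each $\eps>0$ there is $\rho_0>0$ such that, if $n/m\leq\rho_0$,
every symbol $g$ satisfies
\[
0\leq\lambda_{\min}(T_m(g))-\lambda_{\min}(T_{m+1}(g))
\leq(\pi^2+\eps)\Bigl(\frac nm\Bigr)^3\|g\|_\infty .
\]
For no $n$ can $\pi^2$ be replaced by a smaller constant.
\end{corollary}

\begin{proof}
The first inequality is Cauchy interlacing. Apply Theorem \ref{upper}
with $t=1$ to $g-\lambda$, where $\lambda=\lambda_{\min}(T_m(g))$. This
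gives
$(1+2n\eta)T_{m+1}(g-\lambda)\succeq\eta\,T_{m+1}(\sum|k|g_kz^k)$. Now
use Szeg\H{o}'s inequality
$\|\sum|k|g_kz^k\|_\infty\leq n\|g\|_\infty$, see
\cite[Chapter X]{zygmund}. For $g=\cos n\theta$ and $m=jn$, the matrices
split into tridiagonal blocks, and the difference of eigenvalues is
$\cos\frac\pi{j+2}-\cos\frac\pi{j+1}\sim\pi^2/j^3$.
\end{proof}

\section{Inclusions between LMI inner approximations}

For an even symbol $p$ and $m>n$, let
\[
p^{[m]}=\sum_{|k|\leq n}\frac m{m-|k|}\,p_kz^k,\qquad
P_m(p)=T_m(p^{[m]}).
\]
The value of the form $P_m(p)$ at $(1,z,\ldots,z^{m-1})$ is $mp(\theta)$,
so $P_m(p)\succ0$ implies $p>0$. Let $c$ be a real monic polynomial of
degree $n$ which is stable, meaning that its roots lie in the open unit
disk. The sets introduced in \cite{ah} are
\[
\cP^c_m=\{d\mbox{ real and monic of degree }n\::\:P_m(p^{c,d})\succ0\},
\]
where $p^{c,d}=c(z^{-1})d(z)+c(z)d(z^{-1})$. They consist of stable
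polynomials. Let $\cK_m$ be the cone of even symbols $p$ with
$P_m(p)\succeq0$. We first check that the central polynomial plays no
role in our question.

\begin{lemma}\label{central}
We have $\cP^c_m\subset\cP^c_{m'}$ if and only if
$\cK_m\subset\cK_{m'}$.
\end{lemma}

\begin{proof}
Let $d$ be any real polynomial of degree at most $n$. Then
$p^{c,d}=2|c|^2\re(d/c)$, and $d/c$ is analytic on $|z|\geq1$, with value
$d_n$ at infinity. So the linear map $d\mapsto p^{c,d}$ is injective,
hence onto the even symbols, and $d_n=\int p^{c,d}/(2|c|^2)$. Every
positive even symbol is therefore a positive multiple of some $p^{c,d}$
with $d$ monic. The first inclusion thus says that $P_m(p)\succ0$
implies $P_{m'}(p)\succ0$. Since $P_m(1)$ and $P_{m'}(1)$ are identity
matrices, this is equivalent to the second.
\end{proof}

Our main result follows.

\begin{theorem}\label{main}
For each $\eps>0$ there is a constant $A$ such that, for all $n\geq1$,
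$m\geq An$ and $t\geq1$, and every central polynomial $c$ of degree $n$,
\begin{align*}
mt\geq(\pi^2+\eps)n^2&\quad\Longrightarrow\quad
\cP^c_m\subset\cP^c_{m+t},\\
mt\leq(\pi^2-\eps)n^2&\quad\Longrightarrow\quad
\cP^c_m\not\subset\cP^c_{m+t}.
\end{align*}
More precisely, there is an absolute constant $C_0$ such that the
inclusion fails whenever $mt\leq(1-C_0n/m)\pi^2n^2$.
\end{theorem}

\begin{proof}
By Lemma \ref{central} we work with the cones. Let $\rho$ be small and
$t\leq n$. Take $0\neq p\in\cK_m$, and put $g=p^{[m]}$ and $h=Hg$. By
Lemma \ref{size}(ii) and (iii), we have pointwise
\begin{align}
p^{[m+t]}&=\sum_k\Bigl(1-\frac{t|k|}{m(m+t-|k|)}\Bigr)g_kz^k\nonumber\\
&=\Bigl(1-\frac{2nt}{m^2}\Bigr)
\Bigl(g+(1+O(\rho))\frac t{m^2}\,h\Bigr).\label{gain}
\end{align}
Apply Theorem \ref{upper} with $\eps/2$. Since $h>0$ and $nt=\rho mt$, we
get $p\in\cK_{m+t}$ as soon as
\[
(1-C\rho)\,mt\geq(\pi^2+\eps/2)(n^2+\rho\,mt).
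\]
This holds if $mt\geq(\pi^2+\eps)n^2$ and $A$ is large. An integer $t>n$
is a sum of integers in $[n/2,n]$, and the case just proved applies to
each of these steps if $A\geq2(\pi^2+\eps)$.

Now suppose that $mt\leq(1-C_0\rho)\pi^2n^2$ with $C_0$ large. Then
$\rho<1/C_0$ and $t\leq n$. Choose $p$ such that $p^{[m]}$ is the symbol
of Theorem \ref{lower}. Then $p\in\cK_m$. By (\ref{gain}), the principal
submatrix $T_{m+1}(p^{[m+t]})$ of $P_{m+t}(p)$ is not positive
semidefinite.
\end{proof}

\begin{corollary}\label{threshold}
For each $n$ there is a smallest integer $m^*(n)>n$, independent of $c$,
such that $\cP^c_m\subset\cP^c_{m+1}$ for all $m\geq m^*(n)$, and
\[
\lim_{n\to\infty}\frac{m^*(n)}{n^2}=\pi^2 .
\]
Moreover, for an absolute constant $C$, we have
$\cP^c_m\not\subset\cP^c_{m+1}$ for every $m$ with
$n<m\leq\pi^2n^2-Cn$.
\end{corollary}

\begin{proof}
The inclusion holds for $m\geq\max(An,(\pi^2+\eps)n^2)$, so only the last
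assertion needs proof. Let $\nu=\lceil\sqrt m/\pi+C_0\rceil$. If $m$
exceeds an absolute constant $m_0$, then $\nu\leq\sqrt m$ and
\[
\Bigl(1-\frac{C_0\nu}m\Bigr)\pi^2\nu^2\geq
m\Bigl(1-\frac{C_0}{\sqrt m}\Bigr)
\Bigl(1+\frac{2\pi C_0}{\sqrt m}\Bigr)\geq m .
\]
So the inclusion of cones fails in degree $\nu$. The same symbol shows
that it fails in every degree $n$ with $\nu\leq n<m$. If
$n<m\leq\pi^2n^2-Cn$, then $m>n>C/\pi^2$ and
$\sqrt m/\pi\leq n-C/(2\pi^2)$. For large $C$ this gives $m>m_0$ and
$\nu\leq n$.
\end{proof}

We add two elementary results with explicit constants. The first concerns
the lowest levels, and the second concerns long steps.

\begin{proposition}\label{low}
If $n<m\leq2n<m'$, then $\cP^c_m\not\subset\cP^c_{m'}$.
\end{proposition}

\begin{proof}
Let $Z$ be the cyclic shift of size $m$ and $k=\lfloor m/2\rfloor$. The
matrix $2I-Z^k-Z^{-k}$ is symmetric, Toeplitz and positive semidefinite,
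and its bandwidth is $m-k\leq n$. It is therefore $P_m(p)$ for some
nonzero $p\in\cK_m$. Its row sums vanish, so $p(0)=0$. If $p$ belonged to
$\cK_{m'}$, then $p(0)=0$ would force the row sums of $P_{m'}(p)$ to
vanish too. Since $m'>2n$, the successive differences of the first $n+1$
row sums are $p^{[m']}_1,\ldots,p^{[m']}_n$. Hence $p$ would be constant,
and so zero.
\end{proof}

\begin{proposition}\label{long}
If $m(m'-m)\geq\pi^2nm'$, then $\cP^c_m\subset\cP^c_{m'}$. In particular
\[
\cP^c_{20n}\subset\cP^c_{40n}\subset\cP^c_{60n}\subset\cdots
\]
\end{proposition}

\begin{proof}
Put $\lambda=m/m'$, so that $\rho\leq(1-\lambda)/\pi^2$. Let
$p\in\cK_m$. By (\ref{test}), the symbol
$g^0=\sum\chi_*(|k|/m)p^{[m]}_kz^k$ is nonnegative. We have
\[
p^{[m']}_k=\omega(|k|/m)\,g^0_k,\qquad
\omega(s)=\frac{1-s}{(1-\lambda s)\chi_*(s)} .
\]
From $\chi_*'=-\pi(1-s)\sin\pi s$ we get $1-s\leq\chi_*\leq1$ and
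$-\chi_*''\geq7$ on $[0,\pi^{-2}]$. So on $[0,\rho]$,
\[
(\log\omega)'\leq-(1-\lambda)+\pi^2s\leq0,\qquad
(\log\omega)''\geq7-(1-s)^{-2}>0 .
\]
Thus $\omega$ is positive, nonincreasing and convex there. As in
P\'olya's criterion, the sequence $\omega(|k|/m)$, $|k|\leq n$, is a
nonnegative combination of the constant $1$ and the Fej\'er multipliers
$(N-|k|)_+$, $1\leq N\leq n$. Hence $p^{[m']}\geq0$ and $p\in\cK_{m'}$.
For $m=20jn$ and $m'=20(j+1)n$ the hypothesis reads
$20j\geq\pi^2(j+1)$, which holds for all $j\geq1$.
\end{proof}

\section{Example}

Take $c(z)=z^n$ and $d(z)=z^n+d_0$, so that
$p^{c,d}=2+2d_0\cos n\theta$. Sorting the indices modulo $n$ splits the
LMI into tridiagonal blocks, the largest of size $\lceil m/n\rceil$, as
in the classical extremal problem of Egerv\'ary and Sz\'asz \cite{es}.
Hence $d\in\cP^c_m$ if and only if
\[
|d_0|<\beta_m=\Bigl(1-\frac nm\Bigr)\Big/
\cos\frac\pi{\lceil m/n\rceil+1}.
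\]
For the second-order case studied in \cite{ah} we obtain the following
values.
\[
\begin{array}{c|cccccc}
m&3&4&5&28&29&30\\ \hline
\beta_m&0.66667&1&0.84853&0.94932&0.94927&0.95162
\end{array}
\]
The 4-by-4 LMI certifies every stable polynomial of this form, and no
larger LMI does, in agreement with Proposition \ref{low}. The polynomial
$z^2+0.9493$ is certified at level 28, lost at level 29 and recovered at
level 30. So already $m^*(2)\geq29$.

\section{Concluding remarks}

The Toeplitz LMI sets of \cite{ah} are nested from a level asymptotic to
$\pi^2n^2$ on, and not before. Below this level, increasing the size of
the LMI by one can make a feasible design problem infeasible. Restricting
the size to multiples of $20n$ avoids this, at the cost of matrices whose
size is only linear in the degree.

We have not computed the constant $A$ of Theorem \ref{main}. Our error
term for $m^*(n)$ is $O(n)$ from below but only $o(n^2)$ from above, and
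we do not know whether $m^*(n)=\pi^2n^2+O(n)$. It would also be
interesting to know how the threshold depends on the block size for
polynomial matrices, where the scalar factorization used in Lemma
\ref{factor} is not available.

\end{document}
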